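# Sybil-Proof Rebates with Private Costs: Exact Catalan Bounds, with an Application to Combinatorial Orderflow Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazorra and Della Penna showed that a symmetric Sybil-proof rule can rebate at most a fraction $n/2^{n-1}$ of the Maximal Extractable Value (MEV) created by $n$ fully complementary users. We determine what happens to this limit when execution has private costs. Our users are risk-neutral, own one real bundle each, and can split or copy it for free. Mechanisms may randomize, and must be symmetric, truthful, individually rational, free of deficit and Sybil-proof.

Suppose each cost is at most $1/L$ of the MEV, for a given integer $L>n$. For fully complementary users, the best guaranteed fraction of the surplus is exactly
$$n\prod_{j=1}^{n-1}\frac{L-j}{2L-j-1}.$$
It falls from $n/2^{n-1}$ to $4^{-n+o(n)}$ as the cost bound grows.

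Now allow arbitrary conflicts and any number of bidders, and suppose some MEV-maximizing block has at most $L$ users with such costs. The best guaranteed probability of extracting the full MEV is exactly $1/C_{L-1}$, the reciprocal of a Catalan number.

## 1 Introduction

A transaction that creates MEV may be costly to its sender. A liquidity provider whose pool completes an arbitrage cycle, for instance, trades at a loss that only she knows. A rebate must then cover this loss without rewarding her for posing as several providers.

Mazorra and Della Penna [1] treat the two difficulties separately. Without costs, they prove that Sybil-proofness limits rebates to a fraction $n/2^{n-1}$ of the MEV. With unrestricted costs, they state that truthful mechanisms without deficit guarantee no positive fraction of the optimal welfare. Their Sybil-proof auction assumes that no bundles conflict. They leave open how complementary users can jointly outbid a conflicting bundle in a Sybil-proof way.

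We study the range between zero and unrestricted costs. The two difficulties compound there, and the base of the exponential loss moves from 2 to 4. A lottery over binary trees attains the exact limit. A variant of it handles conflicts, with an execution guarantee that does not depend on the number of bidders.

### 1.1 Related work

The bound $n/2^{n-1}$ originates in [2]. Our Theorem 1 extends its doubling argument.

The closest earlier work with private costs is by Iwasaki, Kempe, Salek and Yokoo [3], on false-name-proof mechanisms for hiring a team. They prove exponential bounds on overpayment. They also give a deterministic mechanism that stays within a budget $V$ and allows agents to own several real elements, which we do not. However, it hires $j$ agents only if their total cost is at most $2^{1-j}V$. We reach costs of $V/j$ per agent, with the optimal probability.

Other limits of false-name-proofness are known for combinatorial auctions [4] and deterministic cost sharing [5]. Recent MEV designs redistribute surplus within an automated market maker [6, 7], or divide orderflow revenue by the Shapley value [8]. We know of no earlier exact bound for randomized Sybil-proof mechanisms with complementary users, private costs and no deficit.

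Several of our tools are borrowed. Random posted prices are classical in robust bilateral trade [9], and the difficulty of getting many privately informed parties to agree is studied in [10]. The key property of our lottery is a discrete form of $f\ge f*f$. Carlen, Jauslin, Lieb and Loss [11] describe the integrable solutions of that inequality by Catalan series. Condition (4) below adapts the constraints that define frugality in [12].

### 1.2 Our contributions

All results concern the model and axioms of Section 3. Let $V$ be the available MEV, let $C_m=\frac1{m+1}\binom{2m}{m}$, and for integers $1\le n\le L$ put
$$\Gamma(n,L)=n\prod_{j=1}^{n-1}\frac{L-j}{2L-j-1}.$$

- **Exact limit of rebates with costs.** For $n<L$ fully complementary users with costs at most $V/L$, the optimal guarantee on user welfare is exactly $\Gamma(n,L)$ (Theorems 1 and 3).
- **General MEV functions.** Under the same cost bound, this guarantee is attained up to a factor $2n(n+1)$ for all monotone MEV functions and all conflicts (Theorem 3).
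- **A rate for the negative result.** Suppose fully complementary users have nonnegative costs with sum at most $(1-\mu)V$. The optimal guarantee lies between $n(\mu/e)^{n-1}$ and $en(\mu/2)^{n-1}$ (Theorem 4). These bounds do not match.
- **An optimal auction with conflicts.** Suppose some MEV-maximizing block has at most $L$ users, each with cost at most $V/L$. We extract $V$ with probability at least $1/C_{L-1}$, whatever the other bids are. This is optimal (Theorem 6 and Corollary 7).

## 2 Example: A three-pool arbitrage with costs

Three pools form an arbitrage cycle worth 3, and each provider loses 1 if it is executed. Suppose a symmetric mechanism executes the cycle with probability $x$ and covers these losses.

Now take a cycle of two pools, again worth 3 and with losses of 1. Either provider can insert a fake token, as in [1], and reproduce the three-pool instance. She is reimbursed twice for one loss, so she earns at least $x$. Sybil-proofness therefore requires both honest providers to earn at least $x$. Their total surplus is only 1, so $x\le 1/2$.

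The following offers attain $1/2$:

| Pools | Prices offered |
|---|---|
| 1 | $3$ |
| 2 | $(2,1)$ or $(1,2)$, each with probability $1/2$ |
| 3 | $(1,1,1)$ with probability $1/2$, and no offer otherwise |

Adding two prices in one row gives an offer that appears in the row above with at least the same probability. Our mechanisms generalize this property.

## 3 Auction preliminary

We use the auction model of [1, Section 5], with randomization. An *instance* $I$ has:

- a finite set $N$ of users, each with one bundle;
- a downward-closed family $\mathcal F\subseteq 2^N$ of feasible blocks, containing all singletons;
- a monotone MEV function $v:2^N\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$.

The builder observes the instance. We assume $V:=\max_{S\in\mathcal F}v(S)>0$, and call a feasible block with MEV $V$ a *team*. In the *fully complementary instance* $\mathrm{FC}_n$, every block is feasible, $v(N)=V$, and $v$ vanishes on proper subsets.

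User $i$ bears a private cost $c_i\in\mathbb R$ if her bundle is executed. A negative cost is a positive valuation. For any vector $c$ we write $c(S)=\sum_{i\in S}c_i$.

A mechanism maps an instance and reported costs to a random feasible block and payments to the users. The utility $u_i$ is expected payment minus expected cost. As in [1], we compare
$$W=\sum_i u_i\qquad\text{with}\qquad \mathrm{OPT}=\max_{S\in\mathcal F}\{v(S)-c(S)\}.$$

**Sybil extensions.** A user $p$ may replace herself by a set $K$ of identities with arbitrary bids. This creates an instance $I'=(N',\mathcal F',v')$. A block $A\subseteq N'$ really executes a block $\bar A$, equal to either $A\setminus K$ or $(A\setminus K)\cup\{p\}$. The user collects all payments to $K$, and bears her cost when $p\in\bar A$.

In a *general extension* we require only that:

1. $I'$ agrees with $I$ on blocks disjoint from $K$, and $\bar A=A$ for these blocks;
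2. $A\in\mathcal F'$ implies $\bar A\in\mathcal F$ and $v'(A)\le v(\bar A)$;
3. the maximal MEV of $I'$ is still $V$.

A *gate extension* is a general extension given by an upward-closed family $\mathcal G\subseteq 2^K$ with $K\in\mathcal G$ and $\emptyset\notin\mathcal G$. Here $p\in\bar A$ exactly when $A\cap K\in\mathcal G$, and $v'(A)=v(\bar A)$. Moreover, any $T\in\mathcal G\cap\mathcal F'$ can replace $p$ in a feasible block of $I$, giving a feasible block of $I'$. The split and copy extensions of [1] correspond to $\mathcal G=\{K\}$ and $\mathcal G=2^K\setminus\{\emptyset\}$.

We call a mechanism *admissible* if it has the following properties on all instances and for all costs.

- **Symmetry (S):** relabelling the users relabels the distribution of outcomes.
- **Truthfulness (T):** reporting the true cost maximizes utility, whatever the others report.
- **Individual rationality (IR):** a truthful user has $u_i\ge0$.
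- **No deficit (ND):** expected payments are at most the expected MEV of the executed block.
- **Sybil-proofness (SP):** no gate extension gives a user more utility than one truthful identity, whatever the others report.

A mechanism is **general Sybil-proof (GSP)** if the last property holds for all general extensions.

## 4 Sybil-proof rebates with private costs

Fix an integer $L\ge1$ and write $\delta=V/L$.

### 4.1 The limit

**Theorem 1.** *Consider an admissible mechanism on $\mathrm{FC}_n$ with all costs equal to $\delta$.*

1. *If $n<L$, then $W\le\Gamma(n,L)\cdot\mathrm{OPT}$.*
2. *If $2\le n\le L$, the MEV is extracted with probability at most $\frac{2L-n}{n}\,\Gamma(n,L)$.*

*Proof.* In $\mathrm{FC}_j$ with all costs $\delta$, let $u^{(j)}$ be the common utility and $x_j$ the probability that all bundles are executed. Each bundle is executed with probability at least $x_j$, so (ND) gives
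$$j\,u^{(j)}\le (L-j)\,\delta x_j. \tag{1}$$

A user who splits in two and bids $\delta$ twice creates $\mathrm{FC}_{j+1}$. Let $y\ge x_{j+1}$ be the probability that a given identity is executed there. She is paid $2(u^{(j+1)}+\delta y)$, and her expected cost is at most $\delta y$. By (SP),
$$u^{(j)}\ge 2u^{(j+1)}+\delta x_{j+1}. \tag{2}$$

For $j+1<L$, combining (2) with (1) for $j+1$ users gives
$$u^{(j+1)}\le\frac{L-j-1}{2L-j-1}\,u^{(j)}.$$
The numbers $g_j=\frac{L-j}{j}\Gamma(j,L)$ satisfy this recursion with equality. Also $u^{(1)}\le(L-1)\delta=g_1\delta$. Hence $u^{(j)}\le g_j\delta$ for all $j<L$.

Since $\mathrm{OPT}=(L-n)\delta$, part 1 follows. For part 2, (2) and (IR) give
$$x_n\le u^{(n-1)}/\delta\le g_{n-1}=\tfrac{2L-n}{n}\,\Gamma(n,L).\qquad\square$$

The last term of (2) is the reimbursement of a cost that was never incurred. As $L\to\infty$ its effect vanishes, and $\Gamma(n,L)\to n/2^{n-1}$. If instead $n\to\infty$ and $n/L\to\kappa\in(0,1]$, Stirling's formula gives
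$$\Gamma(n,L)=\lambda(\kappa)^{-n+o(n)},\qquad \lambda(\kappa)=\left(\frac{4(1-\kappa)^{1-\kappa}}{(2-\kappa)^{2-\kappa}}\right)^{1/\kappa}.$$
Here $\lambda(0^+)=2$, $\lambda(1/2)=64/27$ and $\lambda(1)=4$.

Part 2 describes a loss that is absent at zero cost. There, the builder can execute everything and keep what it cannot rebate. With costs in this regime, the MEV is extracted only with exponentially small probability. Without Sybils, offering $V/n$ to everyone would lose nothing.

### 4.2 The Catalan lottery

Let $a_m=C_{m-1}$, the number of plane binary trees with $m$ leaves. We divide the MEV into $L$ tickets, each worth $\delta$. The *Catalan lottery* on a nonempty set $S$ draws each vector $k\in\mathbb Z_{\ge1}^S$ with $k(S)=L$ with probability
$$\frac{1}{a_L}\prod_{i\in S}a_{k_i}, \tag{3}$$
and aborts with the remaining probability.

To sample it, draw a uniform tree with $L$ leaves and take $|S|-1$ steps to the right from the root. Abort if this is impossible. Otherwise, count the leaves of each left subtree passed and of the subtree reached.

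**Lemma 2.**

1. *Merge a nonempty set $T\subseteq S$ into one user by adding up its tickets. Each resulting vector has at most the probability that it has in the Catalan lottery on the merged set.*
2. *If $|S|=n\le L$, the lottery draws a vector with probability $\Gamma(n,L)$. In particular, $\Gamma(L,L)=1/C_{L-1}$.*

> **Pooled mechanism**
> 1. Draw $k$ from the Catalan lottery on $N$, and independent uniform $r_i\in[0,1]$.
> 2. Keep the users who bid at most $\delta k_i$.
> 3. Among teams of kept users, execute the one that lexicographically minimizes $(|S|,-k(S),r(S))$. Pay each member $\delta k_i$.
>
> If the lottery aborts or no team remains, nothing is executed or paid.

For users with large positive valuations we add the *solo lottery*, which uses the probabilities of [2]. It picks each of the $n$ users with probability $2^{1-n}$, and nobody otherwise. If the picked user bids at most zero, her bundle is executed alone, with no payment.

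**Theorem 3.** *The pooled mechanism and the solo lottery are admissible and (GSP). Suppose there are $n<L$ users, all with cost at most $V/L$.*

1. *On $\mathrm{FC}_n$, the pooled mechanism has $W=\Gamma(n,L)\cdot\mathrm{OPT}$.*
2. *On every instance, running each of the two with probability $1/2$ gives*
$$W\ge\frac{1-n/L}{2n}\,\Gamma(n,L)\cdot\mathrm{OPT}.$$

Thus the welfare bound of Theorem 1 is exact under full complementarity. Since $1-n/L\ge 1/(n+1)$, other MEV functions and conflicts cost at most a further factor $2n(n+1)$.

### 4.3 Small margins

We now bound only the sum of the costs. Let $\alpha_n(\mu)$ be the supremum of the ratios $W/\mathrm{OPT}$ that an admissible mechanism can guarantee on $\mathrm{FC}_n$, over all nonnegative costs with $c(N)\le(1-\mu)V$.

**Theorem 4.** *For $n\ge2$ and $0<\mu\le1$,*
$$n\left(\frac{\mu}{e}\right)^{n-1}\le\alpha_n(\mu)\le en\left(\frac{\mu}{2}\right)^{n-1}.$$
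*If (SP) is dropped, the optimal guarantee lies between $\mu^{n-1}$ and $e\mu^{n-1}$.*

The loss $\mu^{n-1}$ from private information is therefore multiplied by an exponential loss from Sybils. Letting $\mu\to0$ gives the negative result of [1] for randomized, symmetric, individually rational mechanisms.

## 5 MEV auction with conflicting bundles

The pooled mechanism gives a ticket to every bidder, so losing bids lower its chance of executing anything. To avoid this, we select a team first and run the lottery inside it.

This opens the attack of [1, Section 5]: two complementary identities bid aggressively, and each obtains a generous threshold price thanks to the other. We block it by dealing the tickets one at a time, and stopping before the team becomes more expensive than a rival.

A *deck* for $S$ is obtained by drawing a vector from the Catalan lottery on $S$, marking each ticket with its owner, and shuffling the $L$ tickets uniformly.

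**Lemma 5.** *Let $d\in\mathbb Z_{\ge1}^S$ with $d(S)\le L$. With probability at least $1/C_{L-1}$, a deck is drawn and each $i\in S$ owns exactly $d_i$ of its first $d(S)$ tickets.*

> **Catalan auction**
> 1. Convert each bid $c_i$ into a demand $d_i=\max\{1,\lceil c_i/\delta\rceil\}$. Draw independent uniform $r_i\in[0,1]$, and set $\sigma_i=(d_i,1,c_i,r_i)$.
> 2. Select the team $S$ with the lexicographically smallest score $\sigma(S)$. For $i\in S$, let $\theta_i\le\infty$ be the supremum of the bids with which $i$ would be selected.
> 3. Call $k\in\mathbb Z_{\ge0}^S$ *competitive* if
> $$\big(k(S\setminus R),\,|S|\big)\le_{\mathrm{lex}}\big(d(R\setminus S),\,|R|\big)\quad\text{for every team }R. \tag{4}$$
> 4. Draw a deck for $S$. Take its longest prefix whose ticket counts are competitive, and let $k$ be these counts.
> 5. If $k_i\ge d_i$ for all $i\in S$, execute $S$ and pay each member $\min\{\delta k_i,\theta_i\}$.
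>
> If the lottery aborts or step 5 fails, nothing is executed or paid.

A payment can be negative, as when users with positive valuations compete for the same state.

**Theorem 6.** *The Catalan auction is admissible, and (IR) and (ND) hold for every realization. If some team has total demand at most $L$, the auction executes a team with probability at least $1/C_{L-1}$.*

Theorem 1 with $n=L$ gives the matching bound.

**Corollary 7.** *Consider all instances and costs for which some team has at most $L$ members, each of cost at most $V/L$. The largest probability of extracting $V$ that an admissible mechanism can guarantee on this class is exactly $1/C_{L-1}$.*

For $L=2,3,4,5$ these probabilities are $1,\ 1/2,\ 1/5,\ 1/14$, however many users bid.

The builder need not know $L$. Choosing it with probability $1/(L(L+1))$ preserves admissibility. It gives the guarantee $1/(L(L+1)C_{L-1})$ for all $L$ at once.

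## 6 Discussion & Open questions

Private costs turn the limit on rebates in [1] into a limit on execution. For large teams they raise the base of the loss as far as 4. For small teams with costs at most an equal share, a constant probability of execution survives any amount of competition.

Our mechanisms require bids to be fixed before the random draw, and they assume a builder that follows the protocol and can optimize over teams. We have not imposed the marginality axiom of [1]. The model excludes users who own several real bundles or who inflate the MEV with their own money.

Three questions remain open:

- Can the guarantee of Corollary 7 be attained with (GSP)? We prove only (SP) for the Catalan auction.
- What is the right constant, between 2 and $e$, in Theorem 4?
- How much of the polynomial gap in Theorem 3 is necessary?

## Appendix

All our mechanisms are symmetric by construction. We ignore the null event that two different sets have the same sum of tie-breakers $r_i$.

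### Proof of Lemma 2

The series $G(z)=\sum_{m\ge1}a_mz^m$ satisfies $G=z+G^2$. Thus $G^2\le G$ coefficientwise, and by induction $G^t\le G$ for all $t\ge1$.

Fix the tickets outside $T$ and a total $m$ for $T$. In (3), the ways of dividing $m$ inside $T$ contribute the factor $[z^m]G^{|T|}\le a_m$. This proves part 1. Taking $T=S$ shows that (3) has total mass at most 1.

Since $G=z/(1-G)$, Lagrange inversion gives $[z^L]G^n=\frac nL\binom{2L-n-1}{L-1}$. The total mass is therefore
$$n\binom{2L-n-1}{L-1}\Big/\binom{2L-2}{L-1}=\Gamma(n,L).$$
For $n=L$ the only vector is $(1,\dots,1)$, whose probability is $1/a_L$. $\square$

### Proof of Theorem 3

**Pooled mechanism.** A bid decides only whether the user accepts a price that she cannot affect. This gives (T) and (IR). Payments total at most $L\delta=V$ and are made only when a team is executed, which gives (ND).

For (GSP), let $p$ use a general extension. By Lemma 2, we can couple the two runs as follows. Whenever the Sybil run draws $k'$, the honest run draws $k_p=k'(K)$ and the same tickets for all other users. Give the others the same tie-breakers in both runs, and do the same for $p$ if $|K|=1$.

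Honest utility is never negative, so consider an outcome in which the Sybil run gives $p$ positive utility. It executes a team $S'$ with $T=S'\cap K\neq\emptyset$. We have $p\in\overline{S'}$, since otherwise $S'\setminus K$ would be a smaller team of kept users. Hence $c_p<\delta k'(T)\le\delta k_p$, and $p$ is kept in the honest run.

If $|K|\ge2$, then either $|T|\ge2$ or $k'(T)<k_p$. In both cases $(1,-k_p)<_{\mathrm{lex}}(|T|,-k'(T))$. If $|K|=1$, the scores of $p$ and $T$ coincide. So the team $\overline{S'}$ beats every team of kept users that avoids $p$. The honest run therefore executes $p$ and pays her $\delta k_p\ge\delta k'(T)$.

**Solo lottery.** (T), (IR) and (ND) are immediate. Put $b_i=\max\{-c_i,0\}$. With $t$ identities, user $p$ obtains at most $t\,2^{2-n-t}b_p\le2^{1-n}b_p$, which is her honest utility.

**Welfare.** If all costs are at most $\delta$, every user is kept. On $\mathrm{FC}_n$, the pooled mechanism then executes $N$ and pays out $V$ with probability $\Gamma(n,L)$. The positive costs sum to at most $V$, so $\mathrm{OPT}=V-c(N)$. This proves part 1.

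On a general instance, fix a smallest team $S^*$ and a user $i\in S^*$. The executed team $S$ has $|S|=|S^*|$ and $k(S)\ge k(S^*)$. Its members gain at least
$$\delta\,(k(S)-|S|)\ge\delta\,(k_i-1).$$
By symmetry of the lottery, the pooled mechanism has
$$W\ge\Gamma(n,L)\,\delta\Big(\frac Ln-1\Big)=\frac{1-n/L}{n}\,\Gamma(n,L)\,V.$$
The solo lottery has $W=2^{1-n}b(N)\ge\Gamma(n,L)\,b(N)/n$, because each factor in the product defining $\Gamma$ is at most $1/2$. Averaging and using $\mathrm{OPT}\le V+b(N)$ proves part 2. $\square$

### Proof of Theorem 4

Normalize $V=1$, and call $s=1-c(N)$ the *slack* of a profile $c\ge0$.

**Upper bounds.** Take a mechanism with (S), (T), (IR) and (ND) that guarantees $\alpha$. Let $x(c)$ be the probability that it executes $N$. By (ND),
$$\sum_i u_i(c)\le s\,x(c). \tag{5}$$
For $0<s\le 1$, let $h(s)\ge0$ be the infimum of $u_i(c)$ over all users and all profiles of slack $s$.

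Let $c'$ have slack $s'>s$. User $i$ can overstate her cost by $s'-s$, producing a profile $c$ of slack $s$. By (T),
$$u_i(c')\ge u_i(c)+(s'-s)\,x(c). \tag{6}$$
Together, (5) and (6) give $h(s')\ge h(s)\big(1+n(s'-s)/s\big)$. Applying this along ever finer geometric partitions of $[s,1]$ yields $h(1)\ge h(s)s^{-n}$.

At slack $\mu$, the guarantee and (5) give $x(c)\ge\alpha$. So (6) gives $h(s)\ge\alpha(s-\mu)$ for $s>\mu$. If $\mu\le1-1/n$, take $s=\mu n/(n-1)$ to obtain
$$h(1)\ge\frac{\alpha}{n}\Big(1-\frac1n\Big)^{n-1}\mu^{1-n}\ge\frac{\alpha}{en}\,\mu^{1-n}.$$
If $\mu>1-1/n$, the same final bound follows from $h(1)\ge\alpha/n$ and $\mu^{n-1}\ge1/e$.

Now $h(1)$ is the common utility at zero costs. It is at most $1/n$ by (ND). Under (SP) it is at most $2^{1-n}$, because the two-way split forces it to at least halve with each additional user. Both upper bounds follow.

**Lower bounds.** Put $q_n=n!/n^{n-1}$. If $N$ is infeasible, do nothing. Otherwise, with probability $q_n$, draw prices uniformly from the simplex $\{\pi\ge0:\pi(N)=1\}$. Execute $N$ at these prices if no bid exceeds its price. This mechanism has (T), (IR) and (ND). Negative bids act as zero bids, and we replace them by zero when computing slack.

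At slack $s>0$, the prices are accepted with probability $s^{n-1}$. Given acceptance, each price exceeds the corresponding bid by $s/n$ on average. For nonnegative costs, each user thus has utility $q_ns^n/n$. The guarantee is $q_n\mu^{n-1}\ge n(\mu/e)^{n-1}$, since $n!\ge n^ne^{1-n}$. Without (SP), replace $q_n$ by 1.

It remains to prove (SP). Since $q_1=1$ and $q_{j+1}/q_j=(j/(j+1))^{j-1}$, we have $q_n\le 1$ and
$$q_m\le(n/m)^{n-1}q_n\qquad\text{for } m\ge n.$$
Consider a gate extension by $p$ with $m>n$ bidders in total and reported slack $s'\in(0,1]$. If $N'$ is feasible, so is $N$. Let $s$ be the slack when $p$ is honest.

Suppose $c_p\ge0$. Her utility in the extension is
$$q_ms'^{\,m-1}\Big(s-s'+\frac{m-n+1}{m}s'\Big)=q_ms'^{\,m-1}\Big(s-\frac{n-1}{m}s'\Big).$$
If this is positive, then $s>0$. Using $s'\le1$ and then the AM–GM inequality, it is at most
$$q_m\,m^{n-1}\Big(\frac{s'}m\Big)^{n-1}\Big(s-(n-1)\frac{s'}m\Big)\le q_m\,m^{n-1}\Big(\frac sn\Big)^n\le\frac{q_ns^n}{n}.$$

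If $c_p<0$, her utility is that of a zero-cost user plus $|c_p|$ times the probability of execution. In this case $s'\le s$, so $q_ms'^{\,m-1}\le q_ns^{n-1}$. Honesty maximizes both terms. $\square$

### Proof of Lemma 5

Consider words over $S$ in which every letter occurs. To a word $w$ of length $\ell$ with letter counts $k$, assign the weight
$$\omega(w)=\frac1{\ell!}\prod_{i\in S}k_i!\,a_{k_i}.$$
A word of length $L$ is the deck with probability $\omega(w)/a_L$.

The Catalan numbers satisfy $(m+1)a_{m+1}=(4m-2)a_m$. So appending the letter $i$ multiplies the weight by $(4k_i-2)/(\ell+1)$. Since $|S|\le\ell$, these factors sum to
$$\frac{4\ell-2|S|}{\ell+1}\ge\frac{2\ell}{\ell+1}\ge1.$$
The extensions of $w$ to length $L$ therefore have total weight at least $\omega(w)$. The words with counts $d$ have total weight $\prod_i a_{d_i}\ge1$. Hence the required probability is at least $1/a_L$. $\square$

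### Proof of Theorem 6

No proper subset of the selected team is a team, since it would have a smaller score. Thus the zero vector is competitive and step 4 is well defined.

**Guarantee.** If some team has demand at most $L$, so does the selected team $S$. Its demand vector satisfies (4), because $S$ has the smallest score. By Lemma 5, with probability at least $1/C_{L-1}$ some prefix of the deck has exactly these counts. The longest competitive prefix contains that prefix, so $S$ is executed.

**(T), (IR) and (ND).** Fix the tie-breakers and all bids except that of $i$. Scores are additive, so the best team containing $i$ does not depend on her bid. Call its other members her *partners*. Her score is strictly increasing in her bid. She is therefore selected below a threshold $\theta_i$ and not above it, always with the same partners.

Condition (4) uses only the demands of users outside $S$. So, for a given deck, $k$ does not depend on her bid either. If $k_i=0$ or some partner's demand is unmet, she is not executed. Otherwise she faces the fixed price $\min\{\delta k_i,\theta_i\}$. She is executed if she bids below it, and not if she bids above it. This gives (T) and (IR). Payments total at most $\delta k(S)\le V=v(S)$, which gives (ND).

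**(SP).** Let $p$ use a gate extension. Fix all tie-breakers, using the same ones for the other users in both runs. Let $S'$ be the team selected in $I'$, and put $T=S'\cap K$ and $P=S'\setminus K$. If $T=\emptyset$, she gets nothing, so assume $T\ne\emptyset$.

*Step 1: the partners are the same.* We have $T\in\mathcal G$, since otherwise $P$ would be a team of $I'$ with a smaller score. Thus $S=P\cup\{p\}$ is a team of $I$.

For each team $R$ of $I$, put $R'=R$ if $p\notin R$, and $R'=(R\setminus\{p\})\cup T$ otherwise. Each $R'$ is a team of $I'$. Comparing $S'$ with these teams shows that $P$ is the set of partners of $p$ in $I$.

*Step 2: the decks can be coupled.* Relabel the tickets of $T$ as tickets of $p$. A uniform shuffle remains uniform after relabelling. By Lemma 2, we can therefore couple the lotteries so that, whenever a deck is drawn for $S'$, the deck for $S$ is its relabelling.

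Suppose the Sybil run executes $S'$ with ticket counts $k'$. Put $m=k'(T)\ge1$, and let $y\le\delta m$ be the total payment to $T$. It suffices to show that the honest user faces a price of at least $y$.

*Step 3: the honest deal lasts at least as long.* Let $\hat k$ agree with $k'$ on $P$, with $\hat k_p=m$. We check (4) for $\hat k$ against each team $R$ of $I$.

- If $p\in R$, then $S\setminus R=S'\setminus R'$, $R\setminus S=R'\setminus S'$ and $|S|-|R|=|S'|-|R'|$. The condition is the same as that for $k'$ against $R'$.
- If $p\notin R$, then $\hat k(S\setminus R)=k'(S'\setminus R)$, $R\setminus S=R\setminus S'$ and $|S|\le|S'|$. The condition holds, and it holds strictly if $|T|\ge2$.

So $\hat k$ is competitive, and the honest counts satisfy $k\ge\hat k$. All partners have their demands met, and $\delta k_p\ge\delta m\ge y$.

*Step 4: $\theta_p\ge y$.* Suppose first that $|T|\ge2$, and let $p$ bid $\delta m$. Her demand is then $m$, and her partners' demands are at most their entries in $\hat k$. The strict inequality in Step 3 shows that $S$ beats every team avoiding $p$. Hence $\theta_p\ge\delta m\ge y$.

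Suppose now that $T=\{j\}$, and take any $b<b'<\theta_j$. With bid $b'$, identity $j$ is selected together with $P$. So $P\cup\{j\}$ beats every team of $I$ that avoids $p$. With bid $b$, user $p$ has a smaller score than $j$ has with bid $b'$, so she is selected in $I$. Hence $\theta_p\ge\theta_j\ge y$.

By Steps 3 and 4, the honest price $\min\{\delta k_p,\theta_p\}$ is at least $y$. Honest utility is then at least $y-c_p$, which is the utility in the Sybil run. In all other outcomes the Sybil run gives zero and the honest run gives at least zero. Taking expectations proves (SP). $\square$
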